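\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=1in,bottom=1in,left=1.4in,right=1.4in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\Reg}{\textnormal{Reg}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Controlling the false discovery rate\\ with almost no independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how dense a dependency graph can be if the false discovery rate is to be controlled in finite samples while keeping nearly all rejections of the Benjamini--Hochberg (BH) procedure. Error control is required under every distribution compatible with the graph. Power is measured when the $p$-values have a common regular marginal, their actual dependence is weak, and BH rejects a fraction of about $\pi$ or more. If each $p$-value is known to be independent of some $n$ others, a randomized procedure misses an $O((n\pi)^{-1/2})$ fraction of the BH rejections, and a tuned deterministic one misses $O((n\pi)^{-1/4})$, however large the neighborhoods are. On an explicit family of graphs, no procedure improves the first rate when $1\le n\pi\ll\pi^{-2}$. As $\pi\to0$ and the number of rejections diverges, a vanishing loss is attainable on some graph with $E$ missing edges if and only if $E\pi^2\to\infty$. In particular, it is enough to know that $n\gg1/\pi$ of the $p$-values are mutually independent, with all other dependence left arbitrary.
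\end{abstract}

\section{Introduction}

Two classical theorems frame the control of the false discovery rate (FDR). The BH procedure of \citet{BH95} is valid for $m$ independent $p$-values. Under arbitrary dependence, the BY correction of \citet{BY01} restores validity by dividing the level by about $\log m$. It is natural to ask how much independence an analyst must assume in order to avoid paying for dependence.

\citet{NF25} supply a language for this question. Their analyst knows a \emph{dependency graph}: each $p$-value is independent of its non-neighbors, and nothing else is specified. Their procedures, IndBH and its refinements, perform much like BH on sparse graphs and decline to the Bonferroni correction as the graph fills in. A sparse graph is a strong assumption, since it asserts nearly $m^2/2$ independence relations. An analyst may be able to vouch only for something much coarser, such as that two batches were processed separately, or that a modest subset of the tests used disjoint samples.

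We show that such coarse knowledge is enough, and we find the point at which it stops being enough. Our FDR guarantees assume only the graph and super-uniform nulls. Our power statements concern the \emph{regret}, the expected fraction of BH rejections that a procedure misses. They assume scattered signals, a regular BH threshold, weak actual dependence, and a rejection rate of at least $\pi$ (Definition~\ref{def:Q}). The asymptotic statements take $\pi\to0$ and $m\pi\to\infty$.

\begin{enumerate}[label=(\roman*)]
\item \emph{Independence in total.} Vanishing regret is possible on some graph with $E$ missing edges if and only if $E\pi^2\to\infty$ (Theorem~\ref{thm:edges}). The necessity holds for every graph and every procedure. For sufficiency, a single independent set of size $n\gg1/\pi$ will do, regardless of $m$.
\item \emph{Independence per hypothesis.} If every node has $n$ non-neighbors, a randomized procedure with no tuning parameter has regret $O((n\pi)^{-1/2})$ (Theorem~\ref{thm:upper}). For $1\le n\pi\ll\pi^{-2}$, this rate is optimal on an explicit family of such graphs (Theorem~\ref{thm:rate}).
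\item \emph{Arbitrary graphs.} The procedures of \citet{NF25} have a stronger guarantee than FDR control at level $\alpha$. We characterize all procedures with that guarantee (Theorem~\ref{thm:char}). It is compatible with vanishing regret exactly when almost every node has $\gg1/\pi$ non-neighbors (Theorem~\ref{thm:every}).
\end{enumerate}

For instance, suppose the $p$-values form two independent halves, and nothing is assumed within either half. Every graph-adapted procedure in the sense of \citet{NF25}, including their optimal one, then misses a constant fraction of the BH rejections in a typical two-groups model (Proposition~\ref{prop:adapted}). Ours misses a fraction $O(r^{-1/2})$ when BH makes about $r$ rejections.

The difference lies in how the non-neighbors are used. Graph-adapted procedures extract from them a \emph{lower bound} on the number of rejections, which is accurate only if they contain almost all the rejections. We use them to \emph{forecast} the threshold, for which a small representative sample suffices. Checking the forecast against the full data ensures that a bad forecast costs power but not validity.

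Section~\ref{sec:control} sets up the model and gives the characterization. Section~\ref{sec:proc} defines three procedures, and Section~\ref{sec:comp} discusses their computation. Section~\ref{sec:power} contains the upper and lower bounds on regret, and Section~\ref{sec:disc} discusses limitations.

\subsection{Prior work.}

The closest work is \citet{NF25}, which builds on \citet{BR08} and extends a procedure of \citet{GS20} for block dependence. \citet{DW26} compute IndBH efficiently on interval graphs, and \citet{R26} improves it uniformly by a method that spends the slack left by the non-nulls. \citet{Su18} bounds the FDR of BH under assumptions on the nulls alone. The asymptotic theory of \citet{GW02} and \citet{STS04} takes the stability of the BH threshold as the basis for error control, whereas we use it only for power. We know of no earlier result on the least independence compatible with the power of BH.

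Several of our ingredients are established. Comparing $p_i$ with an auxiliary rejection count and then pruning comes from \citet{FL22}; see also \citet{JC23} and \citet{LR24}. The pruning in our CrossBH procedure is the e-BH procedure of \citet{WR22}, and \citet{XR23} study randomized versions of e-BH. Learning from independent folds is the idea behind the cross-weighting of \citet{IH21}, whose FDR guarantee under arbitrary dependence within folds is for a weighted BY procedure. The same idea appears in the random sampling auctions of \citet{GHW01}. Theorem~\ref{thm:char} is a graph-specific relative of the universality of e-BH \citep{IWR24}, and Theorem~\ref{thm:pilot} uses a confidence interval for a nuisance parameter in the manner of \citet{BB94}. The multiscale construction in Theorem~\ref{thm:edges} descends from the examples showing that BY is sharp \citep{GR08}.

\section{FDR control in dense dependency graphs}\label{sec:control}

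\subsection{The model}

We observe $p\in[0,1]^m$, where $p_i$ is super-uniform for each $i$ in an unknown set $\cH_0\subset[m]$. A procedure returns a set $\cR\subset[m]$, possibly using external randomness. Its false discovery proportion is $\FDP=|\cR\cap\cH_0|/|\cR|$, and $\FDR=\EE[\FDP]$. Throughout, $0/0=0$ and $\alpha\in(0,1)$ is fixed.

Let $\DD$ be an undirected graph on $[m]$. Write $M_i$ for the set of nodes other than $i$ that are not adjacent to $i$, and put $n_i=|M_i|$ and $S_i=(p_j)_{j\in M_i}$. Following \citet{NF25}, $\DD$ is a \emph{dependency graph} if $p_i$ is independent of $S_i$ for every $i$. In that case, the $p$-values in an independent set of $\DD$ are mutually independent.

\begin{definition}
A procedure is \emph{valid} if $\FDR\le\alpha$ whenever $\DD$ is a dependency graph. It is \emph{strongly valid} if $\FDR\le\alpha|\cH_0|/m$ whenever $p_i$ is independent of $S_i$ for each $i\in\cH_0$.
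\end{definition}

\citet{NF25} call a deterministic procedure \emph{$\DD$-adapted} if it has three properties. It is self-consistent, meaning $p_i\le\alpha|\cR|/m$ for $i\in\cR$. It is monotone in $p$. Finally, its decision on $i$ is unchanged when the neighbors of $i$ have their $p$-values set to one. Their Theorem~2 implies that these procedures are strongly valid.

\subsubsection{Notation}

Let $Y_A(t)=\#\{j\in A:p_j\le t\}$ and $Y=Y_{[m]}$. For nonempty $A$, the threshold of BH run on $A$ at level $\beta$ is
\[
T_A(\beta)=\max\{t\ge0:\beta Y_A(t)\ge|A|t\}.
\]
Write $T=T_{[m]}(\alpha)$ and $B=\{i:p_i\le T\}$. Then $B$ is the BH rejection set, $|B|=mT/\alpha$, and $B$ contains every self-consistent set. For a given procedure, let
\[
\phi_i(p)=\EE\left[\frac{1\{i\in\cR\}}{|\cR|}\,\middle|\,p\right],
\qquad\text{so that}\qquad \FDR=\sum_{i\in\cH_0}\EE\,\phi_i(p).
\]

\subsection{A necessary and sufficient condition}

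\begin{theorem}\label{thm:char}
A procedure is strongly valid if and only if, for each $i$, there is a function $e_i(t,s)\ge0$, nonincreasing in $t$, such that
\[
\int_0^1e_i(t,s)\,dt\le1\ \text{ for all }s,
\qquad
\phi_i(p)\le\frac{\alpha}{m}\,e_i(p_i,S_i)\ \text{ for all }p.
\]
\end{theorem}

\begin{proof}
Suppose the functions exist. For $i\in\cH_0$, independence and super-uniformity give $\EE[\phi_i\mid S_i=s]\le(\alpha/m)\int_0^1e_i(t,s)\,dt\le\alpha/m$. Now sum over $\cH_0$.

Conversely, define $e_i(t,s)=(m/\alpha)\sup\{\phi_i(p):p_i\ge t,\ S_i=s\}$, which is bounded and nonincreasing in $t$. Fix $s$ and an integer $K$. For $j\in[K]$, choose a vector $p^{(j)}$ with $p^{(j)}_i\ge j/K$ and $S_i=s$, at which $(m/\alpha)\phi_i\ge e_i(j/K,s)-1/K$. Draw $p$ uniformly from this list and take $\cH_0=\{i\}$. Then $p_i$ is super-uniform and $S_i$ is constant, so strong validity gives $K^{-1}\sum_je_i(j/K,s)\le1+1/K$. Let $K\to\infty$.
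\end{proof}

Thus each hypothesis holds one unit of mass, which it must spread over $[0,1]$ after seeing only its non-neighbors. Reproducing BH calls for the uniform density on $[0,T]$, so each hypothesis needs to forecast $T$.

\section{Forecasting procedures}\label{sec:proc}

Our forecast runs BH on $i$ and its non-neighbors, with $p_i$ replaced by zero:
\[
T_i(\beta)=\max\{t\ge0:\beta(1+Y_{M_i}(t))\ge(n_i+1)t\}.
\]
This is a positive, nonincreasing function of $S_i$. The neighbors are deleted rather than set to one, so the multiplicity is $n_i+1$ instead of $m$.

\subsection{AuditBH and CrossBH}

\paragraph{AuditBH.} With $T_i=T_i(\alpha)$, give each $i\in B$ the weight
\[
w_i=1\{p_i\le T_i\}\min\{1,T/T_i\}.
\]
Form $K\subset B$ by keeping each $i$ independently with probability $w_i$. Return $K$ with probability $|K|/|B|$, and return $\varnothing$ otherwise. On the graph with no edges, $T_i=T$ for all $i\in B$, and AuditBH is BH.

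\paragraph{CrossBH.} Fix $\varepsilon\in(0,1)$ and let $\beta=(1-\varepsilon)\alpha$. Return the largest set $\cR$ satisfying
\begin{equation}\label{eq:cross}
p_i\le T_i(\beta)\le\alpha|\cR|/m\qquad\text{for all }i\in\cR.
\end{equation}
Such sets are closed under unions, so a largest one exists. This procedure is deterministic, and $\cR\subset B$ by self-consistency.

\begin{proposition}\label{prop:valid}
AuditBH and CrossBH are strongly valid for every graph.
\end{proposition}

\begin{proof}
For AuditBH, $\phi_i=w_i/|B|$ when $i\in B$, and $\phi_i=0$ otherwise. Since $T/|B|=\alpha/m$, we get $\phi_i\le(\alpha/m)1\{p_i\le T_i\}/T_i$. For CrossBH, \eqref{eq:cross} gives the same bound with $T_i(\beta)$. Apply Theorem~\ref{thm:char}.
\end{proof}

\subsection{PilotBH}

Our third procedure needs only one independent set $J$, of size $n\ge1$. Every other $p$-value may depend arbitrarily on those in $J$, so a forecast computed from $J$ need not be independent of it. We rely instead on the forecast being nearly nonrandom.

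Fix $\varepsilon\in(0,1/8]$, and set
\[
\eta=\varepsilon^2,\qquad\beta=(1-2\varepsilon)\alpha,\qquad
k_0=\frac{3}{\eta^2}\log\frac{2}{\eta\varepsilon\alpha},\qquad t_0=\frac{\beta k_0}{n}.
\]
Compute $T^-=T_J(\beta/(1+\eta)^2)$ and $T^+=T_J(\beta/(1-\eta))$. PilotBH rejects $\{i\in[m]:p_i\le T^-\}$ if
\begin{equation}\label{eq:pilot}
T^->t_0\qquad\text{and}\qquad(1-\varepsilon)\alpha\,Y(T^-)\ge mT^+,
\end{equation}
and rejects nothing otherwise. It is deterministic and self-consistent.

\begin{theorem}\label{thm:pilot}
If $(p_j)_{j\in J}$ are mutually independent and the null $p$-values are super-uniform, then PilotBH has $\FDR\le\alpha$.
\end{theorem}

\begin{proof}
Let $\mu(t)=\EE Y_J(t)$, and define the nonrandom numbers $\tau=\max\{t\ge0:\beta\mu(t)\ge nt\}$ and $\bar\tau=\max\{\tau,t_0\}$.

Put $s_j=(1+\eta)^j\bar\tau$ and $\lambda_j=ns_j/\beta\ge(1+j\eta)k_0$. For $j\ge1$ we have $s_j>\tau$, so $\mu(s_j)\le\lambda_j$. If $T^-\in(s_{j-1},s_j]$, then $Y_J(s_j)\ge(1+\eta)\lambda_j$. The Chernoff bound therefore gives
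\[
\Pr(T^->\bar\tau)\le\sum_{j\ge1}e^{-\eta^2\lambda_j/3}
\le e^{-\eta^2k_0/3}\frac{3}{\eta^3k_0}\le\frac{\varepsilon\alpha}{2}.
\]
If $\tau>t_0$, then $\mu(\tau)\ge k_0$, and $T^+<\tau$ forces $Y_J(\tau)<(1-\eta)\mu(\tau)$. This has probability at most $e^{-\eta^2k_0/2}\le\varepsilon\alpha/2$.

Outside these two events, \eqref{eq:pilot} implies $t_0<T^-\le\bar\tau$, and hence $T^-\le\bar\tau=\tau\le T^+$. It follows that $\FDP\le(1-\varepsilon)\alpha\,Y_{\cH_0}(\bar\tau)/(m\bar\tau)$. Because $\bar\tau$ is nonrandom, this bound has expectation at most $(1-\varepsilon)\alpha$. The two exceptional events add at most $\varepsilon\alpha$.
\end{proof}

\section{Computation}\label{sec:comp}

None of the procedures searches over independent sets. Given $J$, PilotBH costs $O(m\log m)$. For the other two, sort the $p$-values once and append each, in order, to the lists of its non-neighbors. Each $T_i$ then takes one pass through a sorted list. With $E$ missing edges the total cost is $O(m\log m+E)$, which is at most quadratic. Under block dependence with $b$ blocks, the nodes of a block share their forecast, and the cost is $O(m\log m+bm)$.

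\section{How much independence is needed}\label{sec:power}

\subsection{Measuring power}

Fix $\alpha\le1/4$ and $\gamma\in[\alpha,1)$. From here on, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\alpha$ and $\gamma$.

\begin{definition}\label{def:Q}
For $\pi\in(0,1]$ and $\kappa\ge1$, let $\cQ_\DD(\pi,\kappa)$ consist of the laws $Q$ of $p$ with the following properties.
\begin{enumerate}[label=(Q\arabic*)]
\item $\DD$ is a dependency graph.
\item All $p_i$ have the same distribution function $G$. For some $\rho\ge\pi$, we have $G(\alpha\rho)=\rho$, and $G(t)-G(s)\le\gamma(t-s)/\alpha$ whenever $\alpha\rho/2\le s\le t\le\alpha$.
\item $\Var Y_A(t)\le\kappa|A|G(t)$ for all $A\subset[m]$ and $t\le\alpha$.
\end{enumerate}
The \emph{regret} of a procedure is
\[
\Reg(\cR)=\sup_{Q\in\cQ_\DD(\pi,\kappa)}\EE_Q\frac{|B\setminus\cR|}{|B|}.
\]
\end{definition}

A common marginal arises when signals are placed at random. The rest of (Q2) says that $G$ crosses the BH line transversally at $\alpha\rho$, so that BH rejects a fraction of about $\rho$. Condition (Q3) limits the dependence that is actually present, which can be far weaker than the dependence the analyst is able to rule out.

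\begin{example}[Two-groups models]
Suppose $G(\alpha\rho)=\rho$, and $G$ has a decreasing density $g$ that is strictly convex on $(0,\alpha\rho]$. Jensen's inequality gives $g(\alpha\rho/2)<1/\alpha$, so (Q2) holds for some $\gamma<1$. Condition (Q3) holds if $Q$ has some dependency graph, possibly unknown, with degrees at most $\kappa-1$. Independent $p$-values have $\kappa=1$.
\end{example}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
For every graph $\DD$, and every nonempty independent set $J$ in the case of PilotBH,
\begin{align}
\Reg(\textnormal{AuditBH})&\le\frac Cm\sum_{i=1}^m\min\left\{1,\sqrt{\frac{\kappa}{n_i\pi}}\right\},\label{eq:up1}\\
\Reg(\textnormal{CrossBH})&\le C\varepsilon+\frac{C}{\varepsilon m}\sum_{i=1}^m\min\left\{1,\frac{\kappa}{\varepsilon^2n_i\pi}\right\},\label{eq:up2}\\
\Reg(\textnormal{PilotBH})&\le C\varepsilon+\frac{C\kappa}{\varepsilon^5|J|\pi}.\label{eq:up3}
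\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The degrees of $\DD$ enter only through the numbers of non-neighbors. If all $n_i\ge n$, optimizing $\varepsilon$ in \eqref{eq:up2} gives $O((\kappa/(n\pi))^{1/4})$. By contrast, $\DD$-adapted procedures lose power as soon as neighborhoods contain a constant fraction of the nodes.

\begin{proposition}\label{prop:adapted}
Let the $p$-values be i.i.d.\ from a fixed continuous $G$ satisfying (Q2), and suppose $n_i\le qm$ for all $i$, with $q\in(0,1)$ fixed. Any sequence of $\DD$-adapted procedures has
\[
\liminf_{m\to\infty}\EE\frac{|B\setminus\cR|}{|B|}\ge1-\frac{G(q\alpha\rho)}{G(\alpha\rho)}.
\]
\end{proposition}

\begin{proof}
Suppose $i\in\cR$, and set its neighbors' $p$-values to one. The new rejection set contains $i$, is self-consistent, and lies in $\{i\}\cup(B\cap M_i)$. Hence $p_i\le\alpha(1+|B\cap M_i|)/m$. By Lemma~\ref{lem:conc} in the appendix, $T\to\alpha\rho$ in probability. Hoeffding's inequality and a union bound then give $\max_i|B\cap M_i|\le qm\rho+o_P(m)$. Therefore $|\cR|\le mG(q\alpha\rho)+o_P(m)$, while $|B|=m\rho+o_P(m)$.
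\end{proof}

\subsection{The number of missing edges}

\begin{theorem}\label{thm:edges}
\begin{enumerate}[label=(\alph*)]
\item If $\DD$ has $E$ missing edges and $\pi\le2^{-8}$, then every valid procedure has
\[
\Reg(\cR)\ge\tfrac16\exp(-2^{15}E\pi^2)-\exp(-m\pi/8).
\]
\item Let $\kappa$ be fixed, $\pi\to0$ and $m\pi\to\infty$. There exist graphs with at most $E$ missing edges, and valid procedures for them with $\Reg\to0$, if and only if $E\pi^2\to\infty$. When they exist, the procedures can be taken to be deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\ell=0,\dots,7$, put $\theta_\ell=2^\ell\pi$ and $t_\ell=\alpha\theta_\ell/2$. Under $Q_\ell$, let each $p_j$ independently equal $t_\ell$ with probability $\theta_\ell$, and equal $1$ otherwise. Then $Q_\ell\in\cQ_\DD(\pi,\kappa)$ with $\rho=\theta_\ell$. The Chernoff bound gives $Q_\ell(B=\varnothing)\le e^{-m\pi/8}$.

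Let $\cC$ be the event that $\{j:p_j<1\}$ is a (possibly empty) clique of $\DD$, and let $\nu_\ell$ be the law of this set under $Q_\ell(\cdot\mid\cC)$. The event $\cC$ is an intersection of $E$ events that are decreasing in this set. Decreasing events are positively correlated under product measures \citep{H60}, so
\[
Q_\ell(\cC)\ge(1-\theta_\ell^2)^E\ge\exp(-2^{15}E\pi^2),\qquad\nu_\ell\{K:j\in K\}\le\theta_\ell.
\]

We now build a global null that imitates all eight laws. For each $\ell$ and each clique $K$, let $\Pi_{\ell,K}$ be an independent Poisson variable with mean $\alpha\nu_\ell(K)/4$. Set
\[
p_j=\min\{t_\ell:\Pi_{\ell,K}>0\text{ for some }K\ni j\},\qquad\min\varnothing=1.
\]
No clique containing $i$ meets $M_i$, so $\DD$ is a dependency graph. Each $p_j$ is super-uniform, because $\Pr(p_j\le t_\ell)\le(\alpha/4)\sum_{\ell'\le\ell}\theta_{\ell'}\le t_\ell$. Take $\cH_0=[m]$.

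With probability $(\alpha/4)e^{-2\alpha}$, the Poisson variables sum to one and the nonzero one has index $\ell$. Conditionally on this event, $p$ has law $Q_\ell(\cdot\mid\cC)$. Validity therefore requires
\[
\alpha\ge\Pr(\cR\ne\varnothing)\ge\frac\alpha4e^{-2\alpha}\sum_{\ell=0}^7Q_\ell(\cR\ne\varnothing\mid\cC).
\]
So for some $\ell$ we have $Q_\ell(\cR=\varnothing\mid\cC)\ge1-e^{2\alpha}/2\ge1/6$. The regret is at least $Q_\ell(\cR=\varnothing,\ B\ne\varnothing)$, which proves (a).

(b) Necessity follows from (a). For sufficiency, start from the complete graph and delete the edges within a set $J$ of size $\min\{m,\lfloor\sqrt{2E}\rfloor\}$. Then $|J|\pi\to\infty$. Apply Theorem~\ref{thm:pilot} and \eqref{eq:up3} with $\varepsilon=(|J|\pi)^{-1/6}$.
\end{proof}

\subsection{The number of non-neighbors}

Suppose $2n$ divides $m$. Split $[m]$ into groups of size $n$, and arrange the groups in pairs. Let $\DD_{m,n}$ contain all edges except those joining the two groups of a pair. Every node has exactly $n$ non-neighbors, and $n=m/2$ gives the graph of two independent halves.

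\begin{theorem}\label{thm:rate}
If $n\pi\ge1$, then every valid procedure for $\DD_{m,n}$ has
\[
\Reg(\cR)\ge c\min\left\{1,\sqrt{\frac{\kappa}{n\pi}}\right\}-C\pi.
\]
This remains true if validity is required only for exactly uniform nulls.
\end{theorem}

The bound matches \eqref{eq:up1} whenever $\pi$ is small compared with its first term. Its proof, in Appendix~\ref{app:proofs}, arranges for more of the small $p$-values to be null when the rejection set is smaller, without changing what the analyst observes.

For strongly valid procedures, we can treat all graphs at once.

\begin{theorem}\label{thm:every}
Let $\kappa$ be fixed, $\pi\to0$ and $m\pi\to\infty$. A sequence of graphs admits strongly valid procedures with $\Reg\to0$ if and only if
\begin{equation}\label{eq:every}
\frac1m\#\{i:n_i\pi\le K\}\to0\qquad\text{for every }K<\infty.
\end{equation}
When \eqref{eq:every} holds, the procedures can be taken to be deterministic.
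\end{theorem}

This proof is also deferred to Appendix~\ref{app:proofs}. The graph used in Theorem~\ref{thm:edges}(b) violates \eqref{eq:every} when $|J|=o(m)$. So validity can require far less independence than strong validity.

\section{Discussion}\label{sec:disc}

\subsection{Versus IndBH}

On dense graphs, Theorem~\ref{thm:upper} and Proposition~\ref{prop:adapted} separate forecasting from all $\DD$-adapted procedures. This is not a pointwise dominance. With very few discoveries, or with signals concentrated in one block, the forecasts can be poor and our procedures can reject nothing, while IndBH always keeps the Bonferroni rejections. We have not optimized the constants, particularly those of PilotBH, and we report no experiments.

\subsection{Versus BH}

The audit also says something about uncorrected BH. Define the observable discrepancy
\begin{equation}\label{eq:disc}
\widehat D=\frac1{|B|}\sum_{i\in B}(1-w_i).
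\end{equation}
The FDP of BH is at most $\sum_{i\in B\cap\cH_0}w_i/|B|+\widehat D$. So Proposition~\ref{prop:valid} gives
\[
\FDR(\textnormal{BH})\le\alpha|\cH_0|/m+\EE\widehat D
\]
under any dependency graph, with no use of (Q2) or (Q3). This is a quantitative form of the robustness check suggested by \citet{NF25}.

Two questions remain open. We do not know the optimal rate for deterministic procedures. We also lack a graph-by-graph criterion like \eqref{eq:every} for procedures that are merely valid.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Accuracy of the forecasts}

Write $t^*=\alpha\rho$. No threshold exceeds $\alpha$, so in this subsection we hold $G$ and the counts $Y_A$ constant to the right of $\alpha$.

\begin{lemma}\label{lem:conc}
Assume (Q2) and (Q3), and let $\beta,\beta'\in[(3+\gamma)\alpha/4,\ \alpha]$. The equation $\beta G(t)=t$ has a unique solution $t_\beta\ge t^*/2$. It satisfies $t_\beta\in[3t^*/4,t^*]$, $t_\alpha=t^*$, and
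\begin{equation}\label{eq:lip}
|t_{\beta'}-t_\beta|\le\rho|\beta'-\beta|/(1-\gamma).
\end{equation}
If $\widehat T$ is either $T_A(\beta)$ with $|A|=n$, or $T_i(\beta)$ with $n_i=n$, then
\[
Q\big(|\widehat T/t_\beta-1|>u\big)\le\frac{C\kappa}{n\rho u^2}\qquad\text{for }0<u\le1.
\]
\end{lemma}

\begin{proof}
By (Q2), $\beta G(t)-t$ is continuous and strictly decreasing for $t\ge t^*/2$. It is nonnegative at $3t^*/4$ and nonpositive at $t^*$. This gives the solution. For $\beta<\beta'$,
\[
0\le t_{\beta'}-t_\beta=\beta'\{G(t_{\beta'})-G(t_\beta)\}+(\beta'-\beta)G(t_\beta)\le\gamma(t_{\beta'}-t_\beta)+(\beta'-\beta)\rho,
\]
which gives \eqref{eq:lip}.

For the tail bound we may assume $n\ge1$ and $u\le1/3$. Take $A=M_i$ in the second case. Let $k=nt_\beta/\beta\in[3n\rho/4,n\rho]$ and $Z(x)=Y_A(xt_\beta)$. Then $|\EE Z(x)-k|\le\gamma k|x-1|$ for $x\ge2/3$. Both versions of $\widehat T$ satisfy
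\[
Z(x)\ge kx\ \Rightarrow\ \widehat T\ge xt_\beta,
\qquad\qquad
\widehat T=xt_\beta\ \Rightarrow\ Z(x)\ge kx-1.
\]
If $\widehat T<(1-u)t_\beta$, then $Z(1-u)$ falls at least $(1-\gamma)ku$ below its mean. Its variance is at most $\kappa k$, so Chebyshev's inequality bounds the probability by $C\kappa/(ku^2)$.

For the upper tail, put $b=2/(1+\gamma)>1$, $a=1-\gamma b>0$ and $u_j=b^ju$. We may assume $aku\ge2$, since otherwise the claim is trivial. If $\widehat T/t_\beta\in(1+u_j,1+u_{j+1}]$, then $Z(1+u_{j+1})$ exceeds its mean by at least $aku_j-1\ge aku_j/2$. Its variance is at most $\kappa k(1+u_j)$. So the upper tail has probability at most $\sum_{j\ge0}4\kappa(1+u_j)/(a^2ku_j^2)\le C\kappa/(ku^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $Q\in\cQ_\DD(\pi,\kappa)$. In \eqref{eq:up2} and \eqref{eq:up3} we may assume that $\varepsilon$ is below a small constant, so that Lemma~\ref{lem:conc} applies at every level used.

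\paragraph{AuditBH.} With $\widehat D$ as in \eqref{eq:disc}, Jensen's inequality gives
\[
\EE[|\cR|\mid p]=\EE[|K|^2\mid p]/|B|\ge(1-\widehat D)^2|B|.
\]
So the expected missed fraction is at most $2\EE\widehat D$. Define
\[
\delta=1\wedge|T/t^*-1|,\qquad\delta'=1\wedge|Y(t^*)/(m\rho)-1|,\qquad\delta_i=1\wedge|T_i/t^*-1|.
\]
Integrating the tail bound of Lemma~\ref{lem:conc} gives $\EE\delta_i\le C\min\{1,\sqrt{\kappa/(n_i\pi)}\}$. The lemma and (Q3) give the same bound for $\delta$ and $\delta'$, with $m\ge n_i$ in place of $n_i$.

Suppose $\delta\le1/2$. Then $|B|\ge m\rho/2$, and at most $m\rho(\delta+\delta')$ members of $B$ have $p_i>t^*$. Every other member satisfies $1-w_i\le1\{T_i<p_i\le t^*\}+\delta+\delta_i$. Hence
\[
\widehat D\le3\delta+2\delta'+\frac{2}{m\rho}\sum_{i=1}^m\big(1\{T_i<p_i\le t^*\}+\delta_i1\{p_i\le t^*\}\big).
\]
This also holds when $\delta>1/2$, since $\widehat D\le1$. By (Q1), the $i$th summand has conditional mean $(\rho-G(T_i))_+ +\rho\delta_i$ given $S_i$. This is at most $3\rho\delta_i$, by (Q2) if $\delta_i\le1/2$ and trivially otherwise. Taking expectations proves \eqref{eq:up1}.

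\paragraph{CrossBH.} Put $u=\varepsilon/8$, $s_\pm=(1\pm u)t_\beta$ and $r=mt_\beta/\beta$. Then $(1-u)r\le mG(s_-)\le r$, and $r\ge(1-C\varepsilon)m\rho$ by \eqref{eq:lip}. Let $W$ count the $i$ with $p_i\le s_-$ and $T_i(\beta)\notin[s_-,s_+]$. By (Q1), Lemma~\ref{lem:conc} and Markov's inequality,
\[
Q(W>ur)\le\frac{C}{\varepsilon m}\sum_{i=1}^m\min\left\{1,\frac{\kappa}{\varepsilon^2n_i\pi}\right\}.
\]
The events $Y(s_-)<(1-2u)r$ and $|B|>(1+\varepsilon)m\rho$ obey the same bound, by (Q3) and the lemma.

Outside these three events, the set $K=\{i:p_i\le s_-\le T_i(\beta)\le s_+\}$ has at least $(1-3u)r$ members. Therefore $\alpha|K|/m\ge(1-3u)t_\beta/(1-8u)\ge s_+$, and $K$ satisfies \eqref{eq:cross}. Thus $K\subset\cR\subset B$ with $|K|\ge(1-C\varepsilon)|B|$, proving \eqref{eq:up2}.

\paragraph{PilotBH.} Since $k_0\le C\varepsilon^{-5}$, we may assume $|J|\pi\ge2k_0$. By Lemma~\ref{lem:conc}, including \eqref{eq:lip}, and by (Q3), the following hold for a constant $C_1$ except with probability $C\kappa/(|J|\pi\eta^2)$:
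\[
|T^\pm/t_\beta-1|\le C_1\eta,\qquad
Y\big((1-C_1\eta)t_\beta\big)\ge(1-C\eta)\frac{mt_\beta}{\beta},\qquad
|B|\le(1+\eta)m\rho.
\]
For small $\varepsilon$, these imply $T^->t^*/2\ge t_0$. Because $(1-\varepsilon)\alpha/\beta\ge1+\varepsilon$ and $\eta=\varepsilon^2$, they also imply
\[
(1-\varepsilon)\alpha Y(T^-)\ge(1+\varepsilon)(1-C\eta)mt_\beta\ge mT^+.
\]
So \eqref{eq:pilot} holds, and $\cR\subset B$ has at least $(1-C\varepsilon)|B|$ members. This proves \eqref{eq:up3}.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We may assume $\pi\le1/16$. Decreasing $\kappa$ shrinks the class, so we may also assume $\kappa\le n\pi$. Set
\[
z_-=\lceil n\pi\rceil,\quad d=\lfloor\sqrt{\kappa z_-}\rfloor,\quad z_+=z_-+d,\quad v=\frac{\alpha z_-}{4},\quad\tau=\frac{v}{n-z_+}.
\]
Then $z_+\le2z_-\le4n\pi\le n/4$, $\tau\le\alpha z_-/(3n)$, and $d/z_-\ge\sqrt{\kappa/(8n\pi)}$.

\paragraph{Step 1: two laws in the class.} For $\xi=\pm1$, define $Q_\xi$ as follows. Independently, each group receives a state $\sigma=\pm1$, equal to $\xi$ with probability $2/3$. A uniformly random set of $z_\sigma$ of its indices is called \emph{low}, and the rest \emph{high}. The $p$-values are then independent, uniform on $[0,\tau]$ at low indices and uniform on $(\tau,1]$ at high ones.

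Condition (Q1) holds because the groups are independent. Let $\theta=\EE z_\sigma/n\in[\pi,1/4]$. Since $\tau\le\alpha\theta/2$, we have $G(\alpha\theta)\ge\theta$, so $G(\alpha\rho)=\rho$ for some $\rho\ge\theta$. Beyond $\tau$, the slope of $G$ is $(1-\theta)/(1-\tau)\le1\le\gamma/\alpha$. This gives (Q2).

For (Q3), let $L_j$ indicate that $j$ is low. For distinct $j,l$ in one group,
\[
(n-1)\Cov(L_j,L_l)=\frac{\Var z_\sigma}{n}-\theta(1-\theta)\le\frac{\kappa-3}{4}\,\theta\le(\kappa-1)\theta.
\]
The covariance of $1\{p_j\le t\}$ and $1\{p_l\le t\}$ equals $h(t)^2\Cov(L_j,L_l)$, where $h$ is the difference of the two uniform distribution functions. Since $\theta h(t)^2\le G(t)$, (Q3) follows.

\paragraph{Step 2: a hidden configuration of nulls.} First draw a parameter $\vartheta$, making all choices independently. In each pair, choose one group at random to be \emph{frozen}, give it a uniformly random state $\sigma'$, and call the other group \emph{active}. In every group, choose a uniformly random set of $z_+$ non-nulls.

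Given $\vartheta$, draw $\xi$ uniformly from $\{\pm1\}$. Independently across pairs, give the active group the state $\sigma$ with probability $\frac12(1+\sigma\sigma'/9+2\xi\sigma/3)$. Next, independently in each group, draw
\[
V\sim\begin{cases}\mathrm{Bin}(z_-,\alpha/4)&\text{if the group is frozen,}\\ \mathrm{Bin}(z_-,(1-\xi)\alpha/4)&\text{if it is active.}\end{cases}
\]
In a group with state $\sigma$, make $V$ random nulls and $z_\sigma-V$ random non-nulls low. Generate the $p$-values as in Step~1.

Conditionally on $\vartheta$, each frozen group is independent of its partner, so $\DD_{m,n}$ is a dependency graph. Each null is low with probability $v/(n-z_+)=\tau$, so it is exactly uniform. A valid procedure therefore has $\EE[\FDP]\le\alpha$.

Conditionally on $\xi$ instead, averaging over which group is frozen shows that the states of a pair have joint probabilities
\[
\tfrac14\big(1+\sigma\sigma'/9+\xi(\sigma+\sigma')/3\big)=\tfrac14(1+\xi\sigma/3)(1+\xi\sigma'/3).
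\]
Given the states, the low sets are independent and uniform by symmetry. Hence $p\sim Q_\xi$ given $\xi$.

\paragraph{Step 3: reduction to BH.} Let $X$ be the number of low indices, and let $\Lambda$ be the set of low non-nulls. Since $\alpha X\ge\alpha mz_-/n\ge m\tau$, BH rejects every low index. In particular $\Lambda\subset B$, and so
\[
\frac{|\cR\setminus\Lambda|}{|\cR|}\ge\frac{|(\cR\cap B)\setminus\Lambda|}{|\cR\cap B|}\ge\frac{|B\setminus\Lambda|}{|B|}-\frac{|B\setminus\cR|}{|B|}.
\]
Given $p$ and $\Lambda$, the remaining non-nulls of a group form a uniformly random subset of its high indices. Each high index is thus non-null with conditional probability at most $z_+/(n-z_+)\le6\pi$. So the left side has mean at most $\alpha+6\pi$, and
\begin{equation}\label{eq:red}
\Reg(\cR)\ge\EE\frac{|B\setminus\Lambda|}{|B|}-\alpha-6\pi.
\end{equation}

\paragraph{Step 4: the excess error of BH.} For $x\ge mz_-/n$, let $f(x)$ be the mean of $1/|B|$ when $x$ indices are low and the other $p$-values are i.i.d.\ uniform on $(\tau,1]$. The function $f$ is nonincreasing, and $m\tau f(x)\le1$.

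A high $p_j$ is rejected exactly when $p_j\le\alpha R_j/m$, where $R_j$ is the BH count after setting $p_j$ to zero. In that case $|B|=R_j$. Since $\EE[1/R_j]=f(x+1)$, summing over the high indices gives
\begin{equation}\label{eq:loo}
1-xf(x)=\frac{m-x}{1-\tau}\left(\frac\alpha m-\tau f(x+1)\right).
\end{equation}
For $x\le mz_+/n$, this implies $1-xf(x)\ge\alpha-m\tau f(x)-4\pi$.

Given $\xi$ and $X$, the number of low nulls is independent of $|B|$. Its mean is $\bar v(1-\xi/2)$, where $\bar v=mv/n\ge(1-4\pi)m\tau$. Therefore
\begin{align}
\EE\frac{|B\setminus\Lambda|}{|B|}
&=\EE\big[1-Xf(X)+\bar v(1-\xi/2)f(X)\big]\notag\\
&\ge\alpha-8\pi+\frac{\bar v}{4}\big(\EE_{Q_-}f(X)-\EE_{Q_+}f(X)\big).\label{eq:gain}
\end{align}
Rearranging \eqref{eq:loo} gives
\[
f(x)=\frac{1-\alpha/(1-\tau)}{x}+\frac{\alpha}{m(1-\tau)}+\frac{(m-x)\tau f(x+1)}{(1-\tau)x}.
\]
The last term is nonincreasing, so $f(x)-f(y)\ge\frac12(1/x-1/y)$ for $x\le y$. Couple the states so that the low counts under $Q_-$ and $Q_+$ satisfy $X_-\le X_+\le mz_+/n$. Since $\EE(X_+-X_-)=md/(3n)$, the last term of \eqref{eq:gain} is at least
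\[
\frac{mv}{4n}\cdot\frac{nd}{6mz_+^2}\ge\frac{\alpha d}{384z_-}\ge c\sqrt{\frac{\kappa}{n\pi}}.
\]
Combining this with \eqref{eq:red} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:every}}

Sufficiency follows from Proposition~\ref{prop:valid} and \eqref{eq:up2}, letting $\varepsilon\to0$ slowly enough.

For necessity, suppose strongly valid procedures have $\Reg\to0$ but \eqref{eq:every} fails. Along a subsequence, there are fixed $K$ and $\delta>0$, and sets $A$ with $|A|\ge\delta m$, such that $n_i\pi\le K$ on $A$.

For $a=1,2$, let the $p$-values under $Q_a$ be i.i.d., equal to zero with probability $\theta_a=(1-\alpha)a\pi/(1-\alpha a\pi)$ and uniform otherwise. Then $Q_a\in\cQ_\DD(\pi,\kappa)$ with $\rho=a\pi$. By Lemma~\ref{lem:conc} and the law of large numbers, $|B|/(ma\pi)\to1$ and $Y(0)/|B|\to1-\alpha$ in probability.

We first show that $\cR$ is close to $B$. Conditioning on the set of zeros and calling all other indices null gives $\EE[\FDP]\le\alpha$. Vanishing regret gives $|\cR|\ge(1-o_P(1))|B|$. So, with probability tending to one,
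\[
\FDP\ge1-Y(0)/|\cR|\ge\alpha-o_P(1).
\]
Together these force $\FDP\to\alpha$, and hence $|\cR|/|B|\to1$, in probability. It follows that $|\cR\triangle B|=o_P(m\pi)$.

Let $I_1=(0,\alpha\pi]$ and $I_2=(\alpha\pi,2\alpha\pi]$. Under $Q_a$, all but $o_P(m\pi)$ of the $p$-values in $I_a$ are rejected. By bounded convergence,
\begin{equation}\label{eq:share}
\EE_{Q_a}\frac{\#\{i\in A\cap\cR:p_i\in I_a\}}{|\cR|}=\frac{\alpha|A|}{am}+o(1).
\end{equation}
Integrating out the neighbors of $i$ under the product measure, define
\[
u_{a,i}(s)=\frac m\alpha\int_{I_a}\EE_{Q_a}[\phi_i(p)\mid p_i=t,\ S_i=s]\,dt.
\]
The left side of \eqref{eq:share} equals $(1-\theta_a)(\alpha/m)\sum_{i\in A}\EE_{Q_a}u_{a,i}(S_i)$. Thus
\begin{equation}\label{eq:avg}
\frac1{|A|}\sum_{i\in A}\EE_{Q_a}u_{a,i}(S_i)\to\frac1a.
\end{equation}

The intervals are disjoint, so Theorem~\ref{thm:char} gives $u_{1,i}+u_{2,i}\le1$ pointwise. By \eqref{eq:avg} with $a=1$, the average of $\EE_{Q_1}u_{2,i}(S_i)$ over $A$ tends to zero. For $i\in A$, the likelihood ratio of $S_i$ under $Q_2$ against $Q_1$ has second moment
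\[
\left(1+\frac{(\theta_2-\theta_1)^2}{\theta_1(1-\theta_1)}\right)^{n_i}\le e^{CK}.
\]
Since $0\le u_{2,i}\le1$, the Cauchy--Schwarz inequality shows that the average of $\EE_{Q_2}u_{2,i}(S_i)$ also tends to zero. This contradicts \eqref{eq:avg} with $a=2$.\qed

\end{document}
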